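\documentclass[aps,prx,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\bm{\Sigma}}

\begin{document}

\title{Additive rewards cover multiplicative ones at an unavoidable exponential price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare additive and multiplicative rewards in finite-horizon Markov decision processes with linear transitions and Gaussian noise, when one reward must serve for a whole range of noise covariances.
Yao and Sun argued that the optimal policy of their exponentiated quadratic reward cannot be approached by any additive reward.
We show that it can: every continuous noise-dependent Markov policy is approximated to any precision $\epsilon$ by the optimal policy of a single bounded continuous additive reward.
We also prove that a quantitative separation survives.
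The multiplicative reward penalizes an action error $\epsilon$ by a margin of order $\epsilon^2$.
For nondegenerate systems of state dimension at least two, the best margin of any additive reward is $\exp(-\epsilon^{-\Theta(1)})$, and exact reproduction is impossible.
\end{abstract}

\maketitle

\section{Introduction}

In a Markov decision process with horizon $T$, a controller observes a state $s_t$, chooses an action $a_t$ and receives a reward $R^t(s_t,a_t)$ for $t=0,\dots,T$.
We take $s_t\in\mathbb{R}^n$, $a_t\in\mathbb{R}^d$ and
\begin{equation}
\label{LT}
s_{t+1}=A_ts_t+B_ta_t+w_t,\qquad w_t\sim\mathcal N(0,\Sigma_t),
\end{equation}
with independent noises.
When quadratic rewards are added, the optimal policy ignores the covariances $\Sigma_t$.
When their exponentials are multiplied, it depends on them.
The latter policy, which we call $\pi^\circ$, is the risk-seeking form of Jacobson's controller~\cite{Jacobson}.
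Noise dependence of this kind has been used as experimental evidence of risk sensitivity~\cite{Nagengast}.

Yao and Sun~\cite{YaoSun} derived $\pi^\circ$ and proposed multiplication as a strictly more general way of accumulating rewards.
They recover an additive reward $R$ from the multiplicative reward $e^{\kappa R}$ as $\kappa\to0$.
They also assert that the converse fails: no additive reward approaches $\pi^\circ$ with arbitrary precision, because a product of rewards correlates distant times.

If the covariances are known, the additive reward $-|a-\pi^\circ_t(s)|^2$ reproduces $\pi^\circ$.
The assertion therefore has content only when the additive reward, like the multiplicative one, does not involve the covariances.
Existing limitations of additive rewards do not decide this question.
Abel et al.~\cite{Abel} exhibit finite environments in which a task can be realized separately but not by a common reward.
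Skalse and Abate~\cite{Skalse} show that an exponential utility of the return is not an additive return, and Subramani et al.~\cite{Subramani} compare many formalisms by the orderings of policies they induce.
These results concern exact representation, whereas we only ask for an approximation of the optimal action.
The question is an inverse control problem in the sense of Kalman~\cite{Kalman}, with arbitrary rewards and a continuum of noise models.

We find that the two schemes approximate the same policies, and that they differ exponentially in the margin by which they reject wrong actions.
Let $\gamma_+$ and $\gamma_\times$ be the best margins with which additive and multiplicative rewards valued in $[0,1]$ specify $\pi^\circ$ to precision $\epsilon$.
If $n\ge2$, every $B_t$ is nonzero and some $A_t$ is invertible, then for small $\epsilon$
\begin{equation}
\label{main}
\gamma_\times\ge c\,\epsilon^2,\qquad
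\exp(-C\epsilon^{-2M})\le\gamma_+\le C\exp(-c\,\epsilon^{-1/8}),
\end{equation}
where $M=n(n+1)T(T+1)/4$.

Section~\ref{sec_def} defines the margin.
Section~\ref{sec_lower} reviews $\pi^\circ$ and proves that every additive margin is exponentially small.
Section~\ref{sec_upper} constructs the additive reward for an arbitrary continuous policy, and Sec.~\ref{sec_con} concludes.

\section{A quantitative approach to reward accumulations}
\label{sec_def}

Fix $\rho>0$ and $0<\sigma_-<\sigma_+$.
Let $\mathcal K$ be the set of symmetric matrices with spectrum in $[\sigma_-,\sigma_+]$, and let $\bS=(\Sigma_0,\dots,\Sigma_{T-1})$ range over $\mathcal K^T$.
A \emph{reward} is a sequence of Borel functions $R^t:\mathbb R^n\times\mathbb R^d\to[0,1]$.
It may depend on $A_t$, $B_t$, $\mathcal K$ and the desired precision, but not on $\bS$.
For $\oplus\in\{+,\times\}$, the value functions are given by $Q^T=R^T$ and
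\begin{equation}
V^t(s)=\sup_aQ^t(s,a),\qquad
Q^t(s,a)=R^t(s,a)\oplus\E\,V^{t+1}(A_ts+B_ta+w_t).
\end{equation}
They are universally measurable, and $Q^t$ is the supremum of the expected accumulated reward over all continuations~\cite{BS}.

Since $Q^t$ involves only $\Sigma_t,\dots,\Sigma_{T-1}$, we define a \emph{target} to be a sequence of continuous maps $\pi_t(s;\bS)\in\mathbb R^d$, $t<T$, that depend on $\bS$ only through these matrices.
A reward \emph{specifies $\pi$ to precision $\epsilon$ with margin $\gamma$} if
\begin{equation}
\label{margin}
|a-\pi_t(s;\bS)|>\epsilon\quad\Longrightarrow\quad Q^t(s,a)\le V^t(s)-\gamma
\end{equation}
for all $t<T$, $|s|\le\rho$ and $\bS\in\mathcal K^T$.
We write $\gamma_\oplus(\pi,\epsilon)$ for the supremum of the margin over all rewards.

The margin measures how accurately the reward must be known.
Errors in the reward of size at most $\gamma/[4(T+1)]$ leave a margin of at least $\gamma/2$.
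Conversely, if Eq.~(\ref{margin}) fails for an additive reward, then raising one of its values by $\gamma$ makes a wrong action optimal.

The embedding of Ref.~\cite{YaoSun} is cheap in this sense.
Given an additive reward $R$ with margin $\gamma$, take the multiplicative reward $e^{\kappa(R-1)}$.
The sum $X=\sum_{k\ge t}(R^k-1)$ lies in $[-T-1,0]$, so
$0\le e^{\kappa X}-1-\kappa X\le\kappa^2(T+1)^2/2$.
The new margin is therefore at least $\kappa\gamma-\kappa^2(T+1)^2/2$.
The choice $\kappa=\gamma/(T+1)^2$ gives, for every target,
\begin{equation}
\label{forward}
\gamma_\times(\pi,\epsilon)\ge\frac{\gamma_+(\pi,\epsilon)^2}{2(T+1)^2}.
\end{equation}
We will see that no polynomial bound holds in the other direction.

Throughout, $c$ and $C$ denote positive constants that may change from line to line.
They never depend on $\epsilon$ or on the additive reward under consideration.

\section{Separating additive and multiplicative rewards}
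\label{sec_lower}

We first recall the multiplicative solution.
We then show that an additive reward imitating it must nearly satisfy an overdetermined system of differential equations, which forces the margin to be exponentially small.

\subsection{Exponentiated quadratic rewards}

Take $\oplus=\times$ and $R^t=\exp(-s^\intercal U_ts-a^\intercal W_ta)$ with $U_t,W_t$ positive definite.
Gaussian integration gives $V^t(s)\propto\exp(-\frac12s^\intercal P_t^{-1}s)$~\cite{Jacobson,YaoSun}, where $P_T^{-1}=2U_T$ and
\begin{gather}
S_t=\Sigma_t+P_{t+1},\qquad G_t=\tfrac12B_tW_t^{-1}B_t^\intercal,\qquad
P_t^{-1}=2U_t+A_t^\intercal(S_t+G_t)^{-1}A_t,\nonumber\\
\pi^\circ_t(s;\bS)=-\tfrac12W_t^{-1}B_t^\intercal(S_t+G_t)^{-1}A_ts.
\end{gather}
Completing the square yields
\[
Q^t(s,a)=V^t(s)\exp\left[-(a-\pi_t^\circ)^\intercal\left(W_t+\tfrac12B_t^\intercal S_t^{-1}B_t\right)(a-\pi_t^\circ)\right].
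\]
For $|s|\le\rho$ and $\bS\in\mathcal K^T$ we have $V^t\ge c$ by compactness.
Hence $\gamma_\times(\pi^\circ,\epsilon)\ge c\epsilon^2$ for $\epsilon\le1$.

\subsection{An integrability condition for additive rewards}

Let $n\ge2$, and fix a time $t$ at which $A=A_t$ is invertible and $B=B_t\ne0$.
We freeze the later covariances, vary $\Sigma_t$, and drop the index $t$ from $S$ and $G$.
Put $x=As$ and $p=(S+G)^{-1}x$.
Under $\pi^\circ$ the mean of the next state is
\[
m^\circ(x,S)=x-Gp=Sp.
\]
For a symmetric matrix $Y$, let $d_Y$ denote differentiation of $S$ in the direction $Y$ at fixed $x$. Then
\begin{equation}
\label{dm}
d_Ym^\circ=G(S+G)^{-1}Yp.
\end{equation}
The map $(x,S)\mapsto(m^\circ,S)$ is a smooth change of coordinates.
In the coordinates $(m,S)$, fix an open ball $\mathcal O$ on whose closure $m\neq0$, $|s|<\rho$ and $\Sigma_t$ is interior to $\mathcal K$.

Consider an additive reward such that, at all points of $\mathcal O$,
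\begin{equation}
\label{weak}
V^t(s)=\sup\{Q^t(s,a):|a-\pi^\circ_t(s;\bS)|\le\epsilon\},
\end{equation}
where $0\le\epsilon\le1$.
This follows from Eq.~(\ref{margin}) whenever $\gamma>0$.
Write
\[
Q^t(s,a)=R^t(s,a)+h(x+Ba,S),\qquad h(m,S)=\E\,V^{t+1}(m+w_t).
\]
Since $0\le V^{t+1}\le T+1$, the function $h$ is smooth, and each of its derivatives is bounded on $\mathcal O$ independently of the reward.
Let $\nabla=(\partial_1,\dots,\partial_n)$ act on $m$, and let $\partial_Z$ differentiate $S$ in the direction $Z$ at fixed $m$.
Gaussian averages obey the heat equations
\begin{equation}
\label{heat}
D_Zh=0,\qquad D_Z\equiv\partial_Z-\tfrac12\nabla^\intercal Z\nabla,
\end{equation}
for all symmetric $Z$.
(Behjoo~\cite{Behjoo} uses the heat equation in a related spirit, to exclude an exact representation of the value of a risk-sensitive Schr\"odinger bridge.)

The quantity that we will show to be small is
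\[
u(m,S)=\max_{b,j,k}|\partial_j\partial_k(b\cdot\nabla h)|,
\]
where $b$ runs over the columns of $B$.
By Eq.~(\ref{heat}), $Cu$ bounds the mixed derivatives of $h(x+Ba,S)$ in $a$ and $S$.
It thus controls the influence of the noise on the preferences between actions.

We use an envelope argument, as in Ref.~\cite{MS}.
At fixed $x$, Eq.~(\ref{weak}) shows that $V^t$ is locally Lipschitz in $S$ and that, for small $\tau>0$,
\[
V^t|_{S+\tau Y}-V^t|_S\ge\tau\min_{|a-\pi_t^\circ|\le\epsilon}\partial_Yh(x+Ba,S)-O(\tau^2).
\]
Put $\omega_Y(x,S)=(\partial_Yh)(m^\circ,S)$.
Applying the last inequality to $Y$ and $-Y$ gives, for almost every $S$,
\begin{equation}
\label{env}
|d_YV^t-\omega_Y|\le C\epsilon\|Y\|\sup_{|m-m^\circ|\le\|B\|\epsilon}u(m,S).
\end{equation}
So $\omega$ is close to a gradient. Its curl is
\begin{equation}
\label{curl}
\Omega(X,Y)\equiv d_Y\omega_X-d_X\omega_Y
=d_Ym^\circ\cdot\nabla\partial_Xh-d_Xm^\circ\cdot\nabla\partial_Yh .
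\end{equation}
For constant $X,Y$ and a smooth function $\psi$ compactly supported in $\mathcal O$, integration by parts at fixed $x$ gives
\[
\int\psi\,\Omega(X,Y)\,dS=\int\left[(d_X\psi)(\omega_Y-d_YV^t)-(d_Y\psi)(\omega_X-d_XV^t)\right]dS,
\]
because the two terms containing $V^t$ cancel.
We bound the right side by Eq.~(\ref{env}), integrate the bound over $x$, and absorb the Jacobian into $\psi$. The result is
\begin{equation}
\label{test}
\left|\int\psi\,\Omega(X,Y)\,dm\,dS\right|\le C\epsilon\,\|\psi\|_{W^{1,1}}\,u_\psi .
\end{equation}
Here $\|\psi\|_{W^{1,1}}$ is the sum of the $L^1$ norms of $\psi$ and its first derivatives in $(m,S)$, and $u_\psi$ is the supremum of $u$ over the support of $\psi$ enlarged by $\|B\|\epsilon$ in $m$.
The right side of Eq.~(\ref{curl}) is bilinear in $X,Y$ at each point.
By expanding in a basis and absorbing the coefficients into $\psi$, we see that Eq.~(\ref{test}) also holds for any fixed smooth matrix fields $X(m,S)$ and $Y(m,S)$.

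We now choose these fields.
Let $b$ be a column of $B$.
Since $G$ and $B$ have the same range, $b=G\tilde b$ for some $\tilde b$.
With $z=(S+G)\tilde b$, take
\[
Y=\frac{zp^\intercal+pz^\intercal}{|p|^2}-\frac{(z\cdot p)\,pp^\intercal}{|p|^4}.
\]
Then $Yp=z$, and Eq.~(\ref{dm}) gives $d_Ym^\circ=b$.
For a constant antisymmetric matrix $J$, take $X=yy^\intercal$ with $y=SJm$.
Since $p=S^{-1}m$, we have $y\cdot p=0$ and hence $d_Xm^\circ=0$.
Equations~(\ref{heat}) and~(\ref{curl}) now give
\begin{equation}
\label{L}
\Omega(X,Y)=\tfrac12\mathcal L_Jf,\qquad f=b\cdot\nabla h,\qquad
\mathcal L_J=\sum_{j,k}y_jy_k\,\partial_j\partial_k .
\end{equation}

\subsection{A commutator identity}

The function $f$ satisfies $D_Zf=0$ exactly and $\mathcal L_Jf=0$ approximately.
To compare these equations, let a dot denote the commutator with $D_Z$, which obeys the Leibniz rule on operators.
We have $\dot S=Z$, $\dot m=-Z\nabla$ and $\dot\nabla=0$. Therefore
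\[
\dot y=ZJm-SJZ\nabla,\qquad\ddot y=-2ZJZ\nabla,\qquad\dddot y=0 ,
\]
and the third commutator of $\mathcal L_J$ is
$3\sum_{j,k}(\dot y_j\ddot y_k+\ddot y_j\dot y_k)\partial_j\partial_k$.
The matrix $ZJZ$ is antisymmetric, so $\ddot y\cdot\nabla=0$.
Thus the first term vanishes, and the second contributes only through
$[\ddot y_j,\dot y_k]=-2(ZJZJ^\intercal Z)_{jk}$.
Using $D_Zf=0$, we obtain
\begin{equation}
\label{identity}
D_Z^3(\mathcal L_Jf)=-6\,\nabla^\intercal ZJZJ^\intercal Z\,\nabla f .
\end{equation}

Take $J=e_je_k^\intercal-e_ke_j^\intercal$ with $j\ne k$, and let $Z$ be supported on the corresponding $2\times2$ block.
Then $ZJZJ^\intercal Z$ equals $Z$ times the determinant of that block.
Because $n\ge2$, these matrices span all symmetric matrices.
Each $\partial_j\partial_kf$ is therefore a fixed finite linear combination of expressions $D_Z^3(\mathcal L_Jf)$.

\subsection{Exponential decay of the margin}

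For $0<r\le1$, let
$\mathcal B_r=\{|m-m_0|\le r,\ \|S-S_0\|\le r^2\}$, with the operator norm on matrices.
Suppose that $\mathcal B_r\subset\mathcal O$, and put $u_r=\sup_{\mathcal B_r}u$.

The function $F=\partial_j\partial_kf$ solves the ordinary heat equation along the lines $S+\tau I$.
We use the standard interior estimate~\cite{Evans}: if such a solution is bounded by $1$ on a backward cylinder of radius $r/2$ and duration $r^2/4$, then its spatial derivatives of order $l$ at the top center are at most $C_lr^{-l}$.
Together with $D_ZF=0$, this gives
\[
|\nabla F|\le Cu_r/r,\qquad|\partial_ZF|\le C\|Z\|u_r/r^2\qquad\text{on }\mathcal B_{r/2}.
\]
For $\theta\le1/2$, rescale a fixed smooth probability density to obtain a density $\psi$ supported in $\mathcal B_{\theta r}$.
The preceding bounds give $|F(m_0,S_0)-\int\psi F|\le C\theta u_r$.

To estimate $\int\psi F$, we use Eq.~(\ref{identity}), move $D_Z^3$ onto $\psi$, and apply Eqs.~(\ref{test}) and~(\ref{L}).
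Each of the three factors $D_Z$ costs at most $C(\theta r)^{-2}$, and so does the derivative in the $W^{1,1}$ norm.
Hence, if $\|B\|\epsilon\le r/2$,
\[
u(m_0,S_0)\le C\left[\theta+\epsilon(\theta r)^{-8}\right]u_r .
\]
Fix $\theta$ so that $C\theta\le1/4$.
There is then a constant $C_1$ such that $u(m_0,S_0)\le u_r/2$ whenever $r\ge C_1\epsilon^{1/8}$.
Let $\mathcal O'$ be the ball concentric with $\mathcal O$ and of half its radius.
Starting in $\mathcal O'$, we can repeat this inequality $\lfloor c/r\rfloor$ times without leaving $\mathcal O$, so
\begin{equation}
\label{decay}
\sup_{\mathcal O'}u\le2^{-\lfloor c/r\rfloor}\sup_{\mathcal O}u
\qquad\text{for all }r\in(0,1]\text{ with }r\ge C_1\epsilon^{1/8}.
\end{equation}

It remains to relate $u$ to the margin.
Let $(x,S')$ correspond to the center of $\mathcal O$.
Since $d_Ym^\circ$ can be any column of $B$, there is a nearby $S''$ at which $m^\circ(x,\cdot)$, and thus $\pi_t^\circ$, takes a different value.
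Fix such an $S''$ close to $S'$.
Let $a'$ and $a''$ lie within $\epsilon$ of the target actions for $S'$ and $S''$, and consider
\begin{equation}
\label{Delta}
\Delta=\left[Q^t(s,a')-Q^t(s,a'')\right]_{S'}+\left[Q^t(s,a'')-Q^t(s,a')\right]_{S''}.
\end{equation}
The reward $R^t$ cancels.
For small $\epsilon$, what remains is a mixed difference of $h$ over a rectangle in $\mathcal O'$, so $|\Delta|\le C\sup_{\mathcal O'}u$.
For small $\epsilon$ the two target actions are also more than $2\epsilon$ apart.
Letting $a'$ and $a''$ approach optimality in Eq.~(\ref{weak}), we get $2\gamma\le C\sup_{\mathcal O'}u$ from Eq.~(\ref{margin}).
Equation~(\ref{decay}) with $r=C_1\epsilon^{1/8}$ now bounds $\gamma$.

If $\pi^\circ_t$ is exactly optimal, we may take $\epsilon=0$ and let $r\to0$.
Then $\Delta=0$, so both brackets in Eq.~(\ref{Delta}) vanish and $a''\neq a'$ is also optimal at $S'$.
This argument needs $h$ to be smooth, but needs no uniform bound on it.
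We collect these conclusions in our first main result.

\begin{theorem}
\label{thm_lower}
Let $n\ge2$, and suppose that $A_t$ is invertible and $B_t\ne0$ for some $t<T$.
For all positive definite weights $U_k,W_k$ and all sufficiently small $\epsilon>0$,
\[
\gamma_+(\pi^\circ,\epsilon)\le C\exp(-c\,\epsilon^{-1/8}).
\]
Moreover, no additive reward has $\pi^\circ_t(s;\bS)$ as its unique optimal action for all $|s|\le\rho$ and $\bS\in\mathcal K^T$.
The last statement also holds for unbounded rewards, provided that $V^{t+1}$ is integrable under the transitions.
\end{theorem}

\subsection{The scalar case: $n=1$}

The restriction on the dimension cannot be dropped.
Take $n=d=T=\rho=1$, $A_0=B_0=1$ and $U_1=W_0=1/2$, so that $m^\circ(s,\sigma)=s(1+\sigma)/(2+\sigma)$ at variance $\sigma$.
Put $R^1(s,a)=\cos s$.
If $s+a=m^\circ(s,\hat\sigma)$ for some $\hat\sigma\in[\sigma_-,\sigma_+]$, put
\[
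R^0(s,a)=\int_{\sigma_-}^{\hat\sigma}e^{-\tau/2}\sin m^\circ(s,\tau)\,\partial_\tau m^\circ(s,\tau)\,d\tau .
\]
Put $R^0=-2$ for all other actions, which excludes them.
The derivative of $Q^0$ in $\hat\sigma$ is
$(e^{-\hat\sigma/2}-e^{-\sigma/2})\sin m^\circ\,\partial_{\hat\sigma}m^\circ$, which has the sign of $\sigma-\hat\sigma$ when $0<|s|\le1$.
At $s=0$ only $a=0$ remains.
So this bounded additive reward has $\pi^\circ$ as its unique optimal policy for every $\sigma\in[\sigma_-,\sigma_+]$.

\section{Additive scheme as a general framework}
\label{sec_upper}

We now assume only that $B_t\neq0$ for all $t<T$, and construct an additive reward for an arbitrary target $\pi$.

Gaussian noise damps a reward $\cos(\xi\cdot s)$ by the factor $e^{-\xi^\intercal\Sigma\xi/2}$.
We induce the controller to disclose several such factors through very small adjustments of its action.
The reward can then read the covariances from the action and demand the corresponding value of $\pi$.
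Three classical ideas enter: truthful reporting under a convex cost~\cite{Savage}, computing a statistic from elicited parameters~\cite{FK}, and storing information in the low-order digits of a control~\cite{SA}.
The difficulty here is that the reward does not see the next state, and that all reports must pass through the dynamics without disturbing one another.

\subsection{Independent phases}

Choose bases of the action space at time $t$ and of the state space at time $t+1$ so that $B_t$ consists of a leading identity block and zeros.
In particular, $B_t$ has integer entries and $B_te_1=e_1$.
Norms change only by constant factors, and each $\Sigma_t$ still ranges over a compact convex set of positive definite matrices.

A symmetric matrix $\Sigma$ is determined by the numbers $v^\intercal\Sigma v$ for the $n(n+1)/2$ vectors in
\[
\mathcal V=\{e_1\}\cup\{e_1+e_j:2\le j\le n\}\cup\{e_1+e_j+e_k:2\le j\le k\le n\}.
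\]
A \emph{channel} is a triple $i=(t_i,k_i,v_i)$ with $0\le t_i\le k_i<T$ and $v_i\in\mathcal V$.
There are $M$ channels, and channel $i$ will measure
\[
\ell_i=v_i^\intercal(\Sigma_{t_i}+\dots+\Sigma_{k_i})v_i\in[0,L],
\]
where $L\ge1$ is a constant.
At time $t$ we call the channel \emph{read} if $t=t_i$, and \emph{relayed} if $t_i<t\le k_i$.
The map from $(\Sigma_t,\dots,\Sigma_{T-1})$ to the numbers $\ell_i$ read at time $t$ is a linear bijection.

Let $q$ be a large integer.
Constants in the construction do not depend on $q$, $s$, $\bS$ or $\pi$.
Choose distinct primes $q_i\in[q,2q]$ and set
\begin{equation}
\delta=q^{-M-1},\quad N=\frac1{q\delta}=q^M,\quad
\xi_i=\frac{2\pi v_i}{q_i\delta},\quad
\lambda_i=\frac{2\pi^2}{(q_i\delta)^2},\quad
\mu_i=\frac{\sin(\pi/q_i)}{\pi/q_i}.
\end{equation}
Note that $1\le\lambda_i\le2\pi^2N^2$ and $1/2\le\mu_i\le1$.

Until the last step, actions are restricted to the lattice $\delta\mathbb Z^d$.
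At time $t$ the phase of channel $i$ is
\begin{equation}
\varphi_i=\xi_i\cdot(A_ts+B_ta)=\alpha_i+\frac{2\pi j_i}{q_i},\qquad
\alpha_i=\xi_i\cdot A_ts,\quad j_i=\frac{v_i\cdot B_ta}{\delta}\in\mathbb Z .
\end{equation}
Adding $\delta e_1$ to $a$ increases every $j_i$ by one.
By the Chinese remainder theorem, \emph{every choice of the residues $j_i \bmod q_i$ is attained within distance}
\begin{equation}
\label{CRT}
\eta=\delta\left[\sqrt d+(2q)^M\right]\le C/q
\end{equation}
\emph{of every point of $\mathbb R^d$.}

\subsection{The additive reward}

For $z\in[-1,1]$ define
\begin{equation}
X_i(z)=\mu_i^{k_i-t_i}\exp\left[-\lambda_iL\,\frac{1-z}2\right],\qquad
K_i(z)=\int_{-1}^zX_i(z')\,dz' .
\end{equation}
For a read channel, we regard $L(1-\cos\varphi_i)/2$ as a report of $\ell_i$.
Apply the inverse of the linear bijection above to these reports, and take the nearest admissible sequence of covariances.
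Call it $\hat\bS$, and put $\hat a=\pi_t(s;\hat\bS)$.
This vector is continuous in $s$ and depends on $a$ only through the residues $j_i\bmod q_i$.

For a relayed channel, choose $\xi_i'\in\{\xi_i,-\xi_i\}$ with $|A_t^\intercal\xi_i-\xi_i'|\ge|\xi_i|$, and put $\beta_i=\xi_i'\cdot s$.
With $\Lambda=e^{1/\delta^2}$, define the penalty
\[
\Pi_i=\min\left\{2,\ \Lambda\left[\operatorname{dist}(\varphi_i-\beta_i,2\pi\mathbb Z)-\pi/q_i\right]_+\right\}.
\]
Our reward is
\begin{equation}
\label{reward}
R^t(s,a)=\sum_{i:\,k_i=t-1}\cos(\xi_i\cdot s)-\sum_{\text{read}}K_i(\cos\varphi_i)-\sum_{\text{relayed}}\Pi_i-\min\{1,(|a-\hat a|-\eta)_+\},
\end{equation}
where only the first sum is present at $t=T$.
It is continuous in $s$, independent of $\bS$, and bounded in absolute value by $2M+1$.
We will rescale it to $[0,1]$ at the end.

\subsection{Backward induction}

For $t_i\le t\le k_i$, let
$x_{i,t}=\mu_i^{k_i-t}\exp[-\lambda_iv_i^\intercal(\Sigma_t+\dots+\Sigma_{k_i})v_i]\in(0,1]$.
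We claim that, uniformly in $m$ and $\bS$,
\begin{equation}
\label{induction}
\E\,V^{t+1}(m+w_t)=c_t(\bS)+\sum_{i:\,t_i\le t\le k_i}x_{i,t}\cos(\xi_i\cdot m)+O(e^{-c/\delta^2})
\end{equation}
for some $c_t(\bS)$ independent of $m$.
For $t=T-1$ this is the Gaussian damping formula.

Assume the claim at time $t$, and put $F_i(z)=x_{i,t}z-K_i(z)$ for the read channels. Then
\begin{align}
\label{Q}
Q^t(s,a)={}&c_t(\bS)+\sum_{i:\,k_i=t-1}\cos(\xi_i\cdot s)+\sum_{\text{read}}F_i(\cos\varphi_i)
+\sum_{\text{relayed}}(x_{i,t}\cos\varphi_i-\Pi_i)\nonumber\\
&-\min\{1,(|a-\hat a|-\eta)_+\}+O(e^{-c/\delta^2}).
\end{align}
Each read or relayed term depends on $a$ only through its own residue.
By Eq.~(\ref{CRT}), any choice of residues can be made with $|a-\hat a|\le\eta$.
Up to the error term, $V^t(s)$ is therefore obtained by maximizing each channel separately and omitting the last penalty.

Suppose that $t\ge1$. We must average each resulting term over $s=m+w_{t-1}$.
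If $g$ is bounded and $2\pi/q_i$-periodic with Fourier coefficients $\hat g_l$, and $\zeta\neq0$, then
\begin{equation}
\label{fourier}
\E\left[e^{\mathrm i\xi\cdot s}g(\zeta\cdot s)\right]
=\sum_{l\in\mathbb Z}\hat g_l\,e^{\mathrm i\nu_l\cdot m-\nu_l^\intercal\Sigma_{t-1}\nu_l/2},\qquad\nu_l=\xi+lq_i\zeta .
\end{equation}
Termwise integration is valid because the Fourier series converges in $L^2$ and $\zeta\cdot s$ has a bounded density modulo the period.
If $|\nu_l|\ge c|l|/\delta$ for all $l\ne0$, those terms contribute $O(e^{-c/\delta^2})$ in total.
There are three kinds of terms in $V^t$.

\emph{New channels.}
For $k_i=t-1$, the term $\cos(\xi_i\cdot s)$ averages to $x_{i,t-1}\cos(\xi_i\cdot m)$.

\emph{Read channels.}
The maximum of $F_i(\cos\varphi_i)$ over $j_i$ is a $2\pi/q_i$-periodic function of $\alpha_i$, bounded by $3$.
If $A_t^\intercal v_i=0$, it does not depend on $s$.
Otherwise we use Eq.~(\ref{fourier}) with $\xi=0$ and $\zeta=A_t^\intercal\xi_i$, so that $\nu_l=2\pi lA_t^\intercal v_i/\delta$.
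In both cases the average is independent of $m$ up to the allowed error, and it is absorbed in $c_{t-1}(\bS)$.

\emph{Relayed channels.}
Let $\langle\cdot\rangle$ denote reduction modulo $2\pi/q_i$ to $[-\pi/q_i,\pi/q_i)$.
One residue gives $\varphi_i\equiv\beta_i+\langle\alpha_i-\beta_i\rangle$ modulo $2\pi$, and it has $\Pi_i=0$.
If $|\langle\alpha_i-\beta_i\rangle|\le\pi/q_i-2/\Lambda$, every other residue has $\Pi_i=2$.
The maximum then equals
\begin{equation}
\label{relay}
x_{i,t}\operatorname{Re}\left[e^{\mathrm i\beta_i}e^{\mathrm i\langle\alpha_i-\beta_i\rangle}\right].
\end{equation}
Otherwise it differs from this expression by at most $2$.
For large $q$, the Gaussian variable $\alpha_i-\beta_i$ has variance at least $1$, so its density modulo $2\pi/q_i$ is at most $q_i/(2\pi)+1\le q_i$.
The exceptional event thus has probability at most $4q_i/\Lambda=O(e^{-c/\delta^2})$.

We apply Eq.~(\ref{fourier}) to the expression~(\ref{relay}) with $g=e^{\mathrm i\langle\cdot\rangle}$, $\xi=\xi_i'$ and $\zeta=A_t^\intercal\xi_i-\xi_i'$.
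Here $\hat g_0=\mu_i$, and our choice of $\xi_i'$ gives
$|\nu_l|\ge(|l|q_i-1)|\xi_i|\ge\pi|l|/\delta$ for $l\ne0$.
The average is therefore $x_{i,t-1}\cos(\xi_i\cdot m)+O(e^{-c/\delta^2})$.

The new and the relayed channels are exactly those with $t_i\le t-1\le k_i$.
This proves Eq.~(\ref{induction}) at time $t-1$, so Eq.~(\ref{Q}) holds for every $t<T$.

\subsection{Nearly optimal actions}

For a read channel we have $x_{i,t}=X_i(z_i)$, where $z_i=1-2\ell_i/L$ corresponds to the truthful report.
Hence
\[
F_i'(z_i)=0,\qquad F_i''=-\tfrac12\lambda_iLX_i\le-e^{-CN^2}\quad\text{on }[-1,1].
\]
The available phases have spacing at most $2\pi/q$.
Every closed subinterval of $[-1,1]$ of length $2\pi/q$ therefore contains an available value of $\cos\varphi_i$.
If $|\cos\varphi_i-z_i|>4\pi/q$, we can switch to a value on the same side of $z_i$ and within $2\pi/q$ of it.
This gains at least $(2\pi/q)^2e^{-CN^2}$, which exceeds $\Gamma=e^{-C_2N^2}$ for a suitable constant $C_2$.

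Since $1/\delta^2=q^2N^2$, the error in Eq.~(\ref{Q}) is smaller than $\Gamma/4$ in absolute value when $q$ is large.
Up to twice this error, $V^t-Q^t$ is the sum of the nonnegative losses in the individual channels and the last penalty.
Thus $Q^t(s,a)>V^t(s)-\Gamma/2$ forces $|\cos\varphi_i-z_i|\le4\pi/q$ in every read channel, and also $|a-\hat a|\le\eta+\Gamma$.
The map from reports to $\hat\bS$ is Lipschitz, so
\begin{equation}
\label{close}
\max_{k\ge t}\|\hat\Sigma_k-\Sigma_k\|\le C/q,\qquad|a-\pi_t(s;\hat\bS)|\le C/q .
\end{equation}

Finally we remove the restriction to the lattice.
Let $[a]$ be a lattice point nearest to $a$, let $\chi=\min\{1,3|a-[a]|/\delta\}$, and extend the reward by
\[
R^t(s,a)=(1-\chi)R^t(s,[a])-(2M+2)\chi .
\]
This function is jointly continuous and satisfies $R^t(s,a)\le R^t(s,[a])-\chi$.
We have $\chi\ge|a-[a]|/(\delta\sqrt d)$, while the Gaussian average of the bounded function $V^{t+1}$ has gradient at most $C$.
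For large $q$, backward induction therefore gives $Q^t(s,a)\le Q^t(s,[a])$ and shows that all $V^t$ are unchanged.
If $Q^t(s,a)>V^t(s)-\Gamma/2$, the same holds for $[a]$, and Eq.~(\ref{close}) follows with a larger $C$.
An affine rescaling into $[0,1]$ changes the margin only by a constant factor.

For $|s|\le\rho$, uniform continuity of $\pi$ turns Eq.~(\ref{close}) into Eq.~(\ref{margin}) once $q$ is large.
If $\pi$ is Lipschitz in $\bS$, then $q$ of order $1/\epsilon$ suffices.
This gives our second main result.

\begin{theorem}
\label{thm_upper}
Suppose that $B_t\ne0$ for all $t<T$.
For every target $\pi$ and every $\epsilon>0$, there is a continuous additive reward that specifies $\pi$ to precision $\epsilon$ with a positive margin.
If $\pi$ is Lipschitz in $\bS$, uniformly for $|s|\le\rho$, then for $\epsilon\le1$
\[
\gamma_+(\pi,\epsilon)\ge\exp(-C\epsilon^{-2M}),\qquad M=n(n+1)T(T+1)/4 ,
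\]
where $C$ depends on $\pi$ only through its Lipschitz constant.
\end{theorem}

The hypothesis is necessary, since the optimal actions at a time with $B_t=0$ cannot depend on $\bS$.
The policy $\pi^\circ$ is smooth, so the theorem applies to it and completes the proof of Eq.~(\ref{main}).
Equation~(\ref{close}) holds for all $s\in\mathbb R^n$.
Since $\pi^\circ$ is linear in $s$, the construction even approximates it within $\epsilon(1+|s|)$ on the whole state space.

\section{Conclusion}
\label{sec_con}

For given linear dynamics with every $B_t\neq0$ and an unknown Gaussian covariance, addition already covers every continuous Markov policy that depends on the present and future noise.
By Eq.~(\ref{forward}), so does multiplication.
No other accumulation rule can add a continuous policy of this kind, so the strict generality asserted in Ref.~\cite{YaoSun} fails in this setting.

The advantage of multiplication lies in the accuracy that it requires of the reward.
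Under the assumptions of Eq.~(\ref{main}), $O(\log(1/\epsilon))$ correct digits of a multiplicative reward determine $\pi^\circ$ to precision $\epsilon$.
For an additive reward, $\epsilon^{-\Theta(1)}$ correct digits are necessary and sufficient.
We have not determined the exact exponent between $1/8$ and $2M$.
Our construction also uses $A_t$ and $B_t$, and we leave open whether approximation remains possible when these are unknown as well.

\end{document}
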